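\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{Global Convergence of BFGS without the Condition Number:\\ The Cost of Initialization under Self-Concordance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The BFGS update is affine invariant, but its initial matrix is chosen in particular coordinates. As a result, the known complexity bounds for BFGS started from a multiple of the identity grow with the condition number, whichever multiple is used. We determine when this growth is real, for the classical method on self-concordant functions. If the initial matrix does not exceed the Hessian at the starting point, conditioning plays no role: with a weak Wolfe line search, we prove global linear and superlinear rates that depend only on the dimension $d$ and the normalized initial gap $\Delta$. For bounded $\Delta$, superlinear convergence begins after $\mathcal{O}(d)$ iterations, which is optimal. If the initial matrix overestimates the Hessian by a factor $\kappa_0$, the worst-case cost in fixed dimension is $\Theta(\log\kappa_0)$ iterations with Wolfe steps, and only $\Theta(\log\log\kappa_0)$ with exact line search. In particular, from any initial matrix, BFGS with exact line search reaches relative accuracy $\epsilon$ in $\mathcal{O}(d^2(1+\Delta+\log\log(3\kappa_0/\epsilon)))$ iterations.
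\end{abstract}

\section{Introduction}

We study the classical BFGS method \cite[Ch.~6]{NW} for the problem
\begin{equation}
\min_{x\in\R^d} f(x),
\end{equation}
where $f$ is strictly convex and self-concordant. The damped Newton method solves this problem in $\mathcal{O}(\Delta+\log\log(1/\epsilon))$ iterations in every coordinate system, where $\Delta$ is the normalized initial gap \cite[Ch.~5]{Nes}. We ask to what extent BFGS, which never evaluates a Hessian, has a guarantee of the same kind.

\textbf{Classical guarantees.} With exact line search, BFGS minimizes a strictly convex quadratic in at most $d$ steps from any initial matrix $B_0$. On more general functions this property survives asymptotically, as $d$-step quadratic convergence \cite{Bur,Dix}. Powell \cite{Pow76} proved global and superlinear convergence with Wolfe steps by following the trace and the determinant of the Hessian approximation. Byrd and Nocedal \cite{BN} merged the two into the potential $\Psi(A)=\Tr A-d-\log\det A$. Gao and Goldfarb \cite{GG} proved superlinear convergence for strongly convex self-concordant functions. Examples and experiments have long indicated that eigenvalues of $B_0$ that are too large are the harder ones to correct \cite{Pow86,BNY}.

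\textbf{Non-asymptotic guarantees.} Explicit local superlinear rates were obtained in \cite{RN1,RN2,JM23}. For a $\mu$-strongly convex and $L$-smooth objective, the superlinear phase in \cite{RN2} starts after $\mathcal{O}(d\log(L/\mu))$ iterations. The global bounds for $B_0=\mu I$ in \cite{Rod,JJMe,JJM} contain the same term. Sublinear rates without strong convexity appear in \cite{DJYZ}, again in terms of $\Psi$. Vladu \cite{Vla} designed a different quasi-Newton scheme for barrier functions, whose guarantees also involve conditioning.

Our starting point is the work of Jin and Mokhtari \cite{JM}. For strongly self-concordant functions they proved that the relative gap after $t$ iterations is at most $(CN/t)^t$, with
\begin{equation}\label{eq:JM}
N=\Psi(\tilde B_0)+(1+D_0)\big(\Psi(\bar B_0)+(1+D_0)^2\big).
\end{equation}
Here $D_0=\Theta(\sqrt\Delta+\Delta)$, $\tilde B_0=\nabla^2f(x_*)^{-1/2}B_0\nabla^2f(x_*)^{-1/2}$, and $\bar B_0=\tilde B_0/(1+D_0)$. This bound is invariant when $f$ and $B_0$ are transformed together. A user, however, sets $B_0=\tau I$ in the coordinates at hand. If $\nabla^2f(x_*)$ has condition number $k$ in these coordinates, then $\Psi(\tilde B_0)\ge\log(k/4)$ for \emph{every} $\tau>0$. So \eqref{eq:JM} leaves open whether the number of iterations can be bounded independently of the coordinates. The extension to ordinary self-concordance is also left open in \cite{JM}.

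\noindent\textbf{Contributions:} Let $\kappa_0\ge1$ be the smallest number with $B_0\preceq\kappa_0\nabla^2f(x_0)$. We show that $B_0$ matters only through $\kappa_0$, and we find the order of this dependence (Table~\ref{tab}). Ordinary self-concordance suffices.
\begin{itemize}
\item \emph{Underestimating the Hessian costs nothing.} Our linear and superlinear rates hold uniformly over all $0\prec B_0\preceq\nabla^2f(x_0)$. They therefore hold for all small enough multiples of the identity, with the same constants in every coordinate system. For bounded $\Delta$, the starting moment $d\log(L/\mu)$ becomes $\mathcal{O}(d)$.
\item \emph{Exact line search forgets any initial matrix doubly exponentially fast.} BFGS satisfies Newton's bound up to a factor $d^2$, with $\epsilon$ replaced by $\epsilon/\kappa_0$. To our knowledge, no earlier bound for non-quadratic functions is sublogarithmic in the conditioning.
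\item \emph{The dependence on $\kappa_0$ is sharp.} Wolfe steps can require $\Omega(\log\kappa_0)$ iterations to halve the gap, and exact line search can require $\Omega(\log\log\kappa_0)$. Thus no coordinate-free bound exists for $B_0=I$, even under the assumptions of \cite{JM}.
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Line search & Initial matrix & Iterations for relative accuracy $\epsilon$ & Cost of $B_0$\\
\midrule
Wolfe & $B_0\preceq\nabla^2f(x_0)$ & $\mathcal{O}(d+d^2\Delta+\log\frac1\epsilon)$ & none\\
Wolfe & arbitrary & $\mathcal{O}(d+d^2\Delta+d\log\kappa_0+\log\frac1\epsilon)$ & $\Theta(\log\kappa_0)$\\
exact & arbitrary & $\mathcal{O}(d^2(1+\Delta+\log\log\frac{3\kappa_0}{\epsilon}))$ & $\Theta(\log\log\kappa_0)$\\
\bottomrule
\end{tabular}
\caption{Our bounds. The last column is the worst case for fixed $d\ge3$, $\Delta\le1$ and $\epsilon=\frac12$.}\label{tab}
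\end{table}

\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the nuclear norm, $\|u\|_P=(u^\top Pu)^{1/2}$, and $\|u\|_x=\|u\|_{\nabla^2f(x)}$. The eigenvalues of $B$ \emph{relative to} $P$ are those of $P^{-1}B$. The positive constants $c,C$ may change from line to line. They, and the constants in $\mathcal{O}(\cdot)$ and $\lesssim$, depend only on the line search parameters $\alpha,\beta$. For exact line search they are absolute.

\section{Background and Preliminaries}

Let $g_t=\nabla f(x_t)$, $s_t=x_{t+1}-x_t$ and $y_t=g_{t+1}-g_t$. Given $x_0\in\dom f$ and $B_0\succ0$, BFGS sets
\begin{equation}
d_t=-B_t^{-1}g_t,\qquad x_{t+1}=x_t+\eta_td_t,\qquad
B_{t+1}=B_t-\frac{B_ts_ts_t^\top B_t}{s_t^\top B_ts_t}+\frac{y_ty_t^\top}{y_t^\top s_t}.
\end{equation}
If $g_t=0$, the method stays at $x_t$. We call $\eta_t>0$ a \emph{Wolfe step} if
\begin{equation}\label{eq:wolfe}
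f(x_t+\eta_td_t)\le f(x_t)+\alpha\eta_tg_t^\top d_t,\qquad
\nabla f(x_t+\eta_td_t)^\top d_t\ge\beta g_t^\top d_t,
\end{equation}
where $0<\alpha<\frac12$ and $\alpha<\beta<1$. A line search \emph{tries the unit step first} if it returns $\eta_t=1$ whenever this is a Wolfe step. It is \emph{exact} if $\eta_t$ minimizes $f$ along $d_t$.

\noindent\textbf{Coordinates and initial matrices.} By affine invariance \cite[Prop.~2.1]{JM}, BFGS on $x\mapsto f(Ax)$ with initial matrix $\tau I$ is equivalent to BFGS on $f$ with initial matrix $\tau(AA^\top)^{-1}$. Dependence on the coordinates and dependence on $B_0$ are therefore the same question.

\subsection{Assumptions}

\begin{assumption}\label{ass}
The function $f:\R^d\to\R\cup\{+\infty\}$ is closed and convex, has an open domain, and has a minimizer $x_*$. On its domain it is $C^3$, $\nabla^2f\succ0$, and $|D^3f(x)[u,u,u]|\le M\|u\|_x^3$ for all $u\in\R^d$, where $M>0$.
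\end{assumption}

It follows that $\pm D^3f(x)[u]\preceq M\|u\|_x\nabla^2f(x)$ \cite[Sec.~5.1]{Nes}. Hence we may fix $\chi\in[1,d]$ such that
\begin{equation}\label{eq:chi}
\big\|\nabla^2f(x)^{-1/2}\,D^3f(x)[u]\,\nabla^2f(x)^{-1/2}\big\|_1\le\chi M\|u\|_x\qquad\text{for all }x,u.
\end{equation}
One can take $\chi=\sqrt d$ when $f$ is a convex quadratic plus $\sum_i\psi_i(c_i^\top x)$ with $|\psi_i'''|\le M(\psi_i'')^{3/2}$. This includes logarithmic barriers of polytopes. Indeed, take coordinates with $\nabla^2f(x)=I$ and put $v_i=(\psi_i'')^{1/2}c_i$. Then $\sum_iv_iv_i^\top\preceq I$, and the left side of \eqref{eq:chi} is at most $M\sum_i\|v_i\|^2|v_i^\top u|\le M\sqrt d\,\|u\|$.

\subsection{Definitions}

We put
\[
F_t=f(x_t)-f(x_*),\qquad \Delta=M^2F_0,\qquad \kappa_0=\max\{1,\lambda_{\max}(\nabla^2f(x_0)^{-1}B_0)\}.
\]
If $b_1,\dots,b_d$ are the eigenvalues of $B$ relative to $P$, our potential is
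\begin{equation}
\Phi(B;P)=\sum_{i=1}^d\varphi(b_i),\qquad \varphi(b)=\frac2{1+b}-1-\log\frac2{1+b}\ \ge0 .
\end{equation}
This is the augmented log-determinant barrier of Rodomanov and Nesterov \cite{RN2}, evaluated at the average $(B+P)/2$ in place of $B$. Averaging removes the singularity at $b=0$: we have $\varphi(b)\le1$ for $b\le1$, and $\varphi(b)\le\log b$ for $b\ge1$. Finally, let
\begin{equation}\label{eq:N}
\Phi_0=\Phi(B_0;\nabla^2f(x_0))\le d(1+\log\kappa_0),\qquad N=1+\Phi_0+(d+\chi^2)\Delta .
\end{equation}

\section{Global Linear Convergence Rates}

Our first result does not use self-concordance. Suppose that for some $P\succ0$ and $K\ge1$, both unknown to the method,
\begin{equation}\label{eq:K}
K^{-1}P\preceq\nabla^2f(x)\preceq P\qquad\text{whenever }f(x)\le f(x_0).
\end{equation}
The smallest such $K$ is the condition number of $f$ in the best coordinate system.

\begin{theorem}\label{thm:precond}
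Let $f$ be closed, convex and $C^2$ on its open domain, and suppose \eqref{eq:K} holds. For any $B_0\succ0$, BFGS with Wolfe steps satisfies
\[
\frac{F_t}{F_0}\le e^{-ct/K}\qquad\text{for all }t\ge C\big(d\log(2K)+\Tr(P^{-1}B_0)\big).
\]
\end{theorem}

Thus BFGS with a small initial matrix attains, up to a constant in the exponent, the rate of optimally preconditioned gradient descent. The delay $\mathcal{O}(d\log(2K))$ does not depend on how bad the given coordinates are. The proof follows Powell's trace and determinant argument, with $\det B_t$ replaced by $\det(B_t+zP)$ for a fixed $z>0$. The shifted determinant is bounded below however small $B_0$ is. It no longer measures the step size, but it does so up to a factor that telescopes.

Under self-concordance, the rate becomes a constant and the trace is replaced by a logarithm.

\begin{theorem}\label{thm:linear}
Suppose Assumption~\ref{ass} holds. For any $x_0\in\dom f$ and $B_0\succ0$, BFGS with Wolfe steps satisfies
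\[
\frac{F_t}{F_0}\le e^{-ct}\qquad\text{for all }t\ge CN,
\]
where $N$ is defined in \eqref{eq:N}.
\end{theorem}

\begin{corollary}\label{cor:linear}
If $B_0=\tau I$ with any $0<\tau\le\lambda_{\min}(\nabla^2f(x_0))$, this rate holds for all $t\ge C(d+d^2\Delta)$. If moreover $\chi=\sqrt d$, it holds for all $t\ge Cd(1+\Delta)$.
\end{corollary}

The corollary follows from $\Phi_0\le d$. For the barrier of a polytope, the threshold is $d$ times Newton's global phase, whatever the shape of the polytope. Only a lower bound on the curvature at $x_0$ is needed, and a pessimistic one does not weaken the guarantee.

\section{Global Superlinear Convergence Rates}

\begin{theorem}\label{thm:super}
In the setting of Theorem~\ref{thm:linear}, suppose the line search tries the unit step first. Then
\[
\frac{F_t}{F_0}\le\Big(\frac{CN}{t}\Big)^t\qquad\text{for all }t\ge1.
\]
\end{theorem}

Theorems~\ref{thm:linear} and~\ref{thm:super} measure progress by $g_t^\top(B_t+J_t)^{-1}g_t$, where $J_t$ is the mean Hessian along the step. An exact identity (Lemma~\ref{lem:identity}) shows that this quantity contracts whenever the Hessian and $\Phi$ change little over two consecutive steps. Combining Theorems~\ref{thm:precond} and~\ref{thm:super} gives a starting moment that is linear in $d$.

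\begin{corollary}\label{cor:super}
In the setting of Theorem~\ref{thm:super}, suppose \eqref{eq:K} holds and $B_0\preceq\nabla^2f(x_0)$. Then $N$ may be replaced by
\[
N'=(d+K)\log(2K)+K\log(1+\Delta).
\]
If $\Delta=\mathcal{O}(1)$, one can take $N'=\mathcal{O}(d)$. If $f$ is $M$-strongly self-concordant in the sense of \cite{JM}, one can take $N'=\mathcal{O}((d+D_0^2)\log(2+D_0))$.
\end{corollary}

Compared with \eqref{eq:JM}, both terms involving $\Psi$ have disappeared. For example, if $f$ is $\mu$-strongly convex with a Lipschitz Hessian and $B_0=\mu I$, the bound does not involve the Lipschitz constant of the gradient.

We next allow $B_0$ to overestimate the Hessian by an arbitrary amount.

\begin{theorem}\label{thm:exact}
Suppose Assumption~\ref{ass} holds and let $\epsilon\in(0,1)$. For any $x_0\in\dom f$ and $B_0\succ0$, BFGS with exact line search satisfies $F_t\le\epsilon F_0$ for all
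\[
t\ge Cd^2\Big(1+\Delta+\log\Big(1+\frac1d\log\frac{\kappa_0}{\epsilon}\Big)\Big).
\]
\end{theorem}

With exact line search, all methods of the convex Broyden class generate the same points \cite{Dix}. Hence the theorem also holds for DFP.

Local $d$-step quadratic convergence does not give this result. Large eigenvalues of $B_0$ confine the iterates near a subspace, and the method leaves it only after solving the restricted problem very accurately. The Hessian may then change, so that the work has to be repeated. We prove that the logarithm of the progress measure moves quickly whenever the steps are short. We also prove that it crosses each dyadic range only $\mathcal{O}(d)$ times, up to an error that is summable over the ranges. The number of relevant ranges is doubly logarithmic in $\kappa_0/\epsilon$.

\section{Complexity Analysis}

\noindent\textbf{Iteration Complexity.} By Theorem~\ref{thm:linear}, any Wolfe line search reaches $F_t\le\epsilon F_0$ in $\mathcal{O}(N+\log\frac1\epsilon)$ iterations. If the unit step is tried first, solving $(CN/t)^t\le\epsilon$ gives
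\[
t=\mathcal{O}\bigg(N+\frac{\log(1/\epsilon)}{\log\big(2+N^{-1}\log(1/\epsilon)\big)}\bigg).
\]

\noindent\textbf{Line Search Complexity.} A very small $B_0$ produces very long search directions, so one must check that the cost has not simply moved into the line search. Consider the log-bisection search of \cite{JJM}, also used in \cite{JM}. It tries $\eta=1$, and then the steps $2^{\pm(2^i-1)}$, $i=1,2,\dots$, in the appropriate direction until the Wolfe steps are bracketed. It then bisects in $\log\eta$, and stops at the first Wolfe step it meets. A point outside $\dom f$ counts as violating the first condition in \eqref{eq:wolfe}.

\begin{proposition}\label{prop:ls}
Suppose Assumption~\ref{ass} holds, and let $\Lambda=\max\{0,\log\det(B_0^{-1}\nabla^2f(x_0))\}$. In a run of $t\ge N+d$ iterations, log-bisection uses on average $\mathcal{O}(\log(2+\Lambda/t))$ function and gradient evaluations per iteration.
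\end{proposition}

If $B_0=\tau I\preceq\nabla^2f(x_0)\preceq LI$, this average is $\mathcal{O}(1+\log\log(3L/\tau))$.

\noindent\textbf{Lower Bounds.} The order $d$ in Corollary~\ref{cor:super} is optimal, by a standard argument. From $x_0=0$ and $B_0=\tau I$, each iterate lies in the span of the earlier gradients. Take the quadratic $f(u)=\sum_{j=1}^d(u_j-u_{j+1}-1)^2$ with $u_{d+1}=0$, used in \cite{DJYZ}. Then $x_t$ is supported on the first $t$ coordinates, so $F_t/F_0\ge1-t/d$. The dependence on $\kappa_0$ is optimal as well.

\begin{theorem}\label{thm:lower}
Let $\kappa_0$ be large enough, $B_0=\operatorname{diag}(1,\dots,1,\kappa_0)$ and $x_0=e_1+2e_d$.
\begin{enumerate}[(a)]
\item For $d\ge2$ and $f(x)=\frac12\|x\|^2$, there are Wolfe steps for which $F_t>F_0/2$ for all $t\le c\log\kappa_0$.
\item For $d\ge3$, there is a strongly convex $f$ with Lipschitz Hessian, satisfying Assumption~\ref{ass} with $\Delta\le1$ and $\nabla^2f(x_0)=I$, for which exact line search gives $F_t>F_0/2$ for all $t\le c\log\log\kappa_0$.
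\end{enumerate}
\end{theorem}

Both functions satisfy the assumptions of \cite{JM}. Rescaling the last coordinate turns $B_0$ into $I$.

\section{Conclusions}

On self-concordant functions, the coordinate system enters the iteration complexity of BFGS only through the factor by which $B_0$ overestimates the Hessian. The cost of this factor is logarithmic for Wolfe steps and doubly logarithmic for exact line search, and both orders are attained. Our analysis assumes exact arithmetic, and rounding will limit how small $B_0$ can be in practice. We do not claim that the factors $d^2$ in Table~\ref{tab} are optimal.

\appendix
\section*{Appendix}

\section{Notations}

Step $t$ is considered only if $g_t\ne0$. When we bound $F_T$, we may assume $g_T\neq0$. Define
\[
a_t=g_t^\top B_t^{-1}g_t,\quad \gamma_t=-g_t^\top s_t=\eta_ta_t,\quad \sigma_t=y_t^\top s_t,\quad
\pi_t=\frac{\gamma_t^2}{\sigma_t},\quad r_t=1-\frac{\sigma_t}{\gamma_t}.
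\]
The Wolfe conditions read $F_t-F_{t+1}\ge\alpha\gamma_t$ and $r_t\le\beta$. Exact line search means $r_t=0$. Note that $\eta_t=(1-r_t)\pi_t/a_t$. Since $B_ts_t=-\eta_tg_t$,
\begin{equation}\label{eq:split}
B_{t+1}=B_t^\circ+\frac{y_ty_t^\top}{\sigma_t},\qquad B_t^\circ:=B_t-\frac{g_tg_t^\top}{a_t}\succeq0,\qquad B_t^\circ s_t=0 .
\end{equation}
The mean Hessian and the length of step $t$ are
\[
J_t=\int_0^1\nabla^2f(x_t+us_t)\,du,\qquad \ell_t=M\int_0^1\|s_t\|_{x_t+us_t}\,du ,
\]
so $y_t=J_ts_t$. We also use
\[
q_t=g_t^\top(B_t+J_t)^{-1}g_t,\qquad n_t=g_t^\top(B_t^\circ+J_t)^{-1}g_t,\qquad q_t^+=g_{t+1}^\top(B_{t+1}+J_t)^{-1}g_{t+1},
\]
and the Newton decrement $\lambda_t=(g_t^\top\nabla^2f(x_t)^{-1}g_t)^{1/2}$. All these scalars are affine invariant. Within one step we drop the index $t$ and write a subscript $+$ for $t+1$.

We write $P\approx_\ell P'$ if $e^{-\ell}P\preceq P'\preceq e^\ell P$. By the Courant--Fischer theorem, passing from $P$ to $P'$ then changes the logarithm of each relative eigenvalue by at most $\ell$, on $\R^d$ or on any fixed subspace. The same bound holds for $\log g^\top(B+P)^{-1}g$.

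\section{Lemmas}

We use the following standard consequences of Assumption~\ref{ass} \cite[Secs.~5.1--5.2]{Nes}.
\begin{enumerate}[(S1)]
\item If $M\|u\|_x\le1$, then $x+u\in\dom f$, $\nabla^2f(x+u)\approx_{2M\|u\|_x}\nabla^2f(x)$, and $f(x+u)\le f(x)+\nabla f(x)^\top u+\|u\|_x^2$.
\item If $x,x+u\in\dom f$, then $(\nabla f(x+u)-\nabla f(x))^\top u\ge\|u\|_x^2/(1+M\|u\|_x/2)$.
\item $F_t\ge\lambda_t^2/(2+M\lambda_t)$, and $F_t\le\lambda_t^2$ if $M\lambda_t\le1$.
\end{enumerate}
Since $M^2F_t\le\Delta$, (S3) gives
\begin{equation}\label{eq:decrement}
F_t/(1+\Delta)\le\lambda_t^2\le(4+\Delta)F_t .
\end{equation}

\begin{lemma}\label{lem:length}
Suppose Assumption~\ref{ass} holds.
\begin{enumerate}[(a)]
\item Let $x,x+s\in\dom f$ and $\ell=M\int_0^1\|s\|_{x+us}du$. Any two Hessians on this segment, or averages of such Hessians, are related by $\approx_\ell$. Moreover,
\[
M^2\big(f(x+s)-f(x)-\nabla f(x)^\top s\big)\ge\frac{\ell^2}{2+\ell}.
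\]
\item For Wolfe steps and for exact line search, $\ell_t^2\le M^2\sigma_t$ and $\min\{\ell_t,\ell_t^2\}\lesssim M^2(F_t-F_{t+1})$. Consequently $\sum_{t<T}\ell_t\lesssim\Delta+\sqrt{T\Delta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claim follows by integrating $\pm D^3f[s]\preceq M\|s\|_{x+us}\nabla^2f$ along the segment. Let $\rho=M\|s\|_{x+us}$, and use the parameter $v\in[0,\ell]$ given by $dv=\rho\,du$. Self-concordance says $|d\log\rho/dv|\le\frac12$. The left side of the claimed inequality equals
\[
\iint_{u<u'}\rho(u)^2\,du\,du'=\iint_{v<v'}\frac{\rho(v)}{\rho(v')}\,dv\,dv'\ge\int_0^\ell2(1-e^{-v'/2})\,dv'\ge\int_0^\ell\frac{2v'}{2+\ell}\,dv'.
\]
(b) The first bound is the Cauchy--Schwarz inequality. For a Wolfe step, apply (a) and use $f(x_{t+1})-f(x_t)-g_t^\top s_t\le\gamma_t\le(F_t-F_{t+1})/\alpha$. For an exact step, apply (a) to the reversed segment and use $g_{t+1}^\top s_t=0$. Finally, sum separately over $\ell_t>1$ and $\ell_t\le1$, using Cauchy--Schwarz for the second sum.
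\end{proof}

In particular, $J_t\approx_{\ell_t+\ell_{t+1}}J_{t+1}$. The next lemma is the basis of the analysis. Fix a step and choose coordinates in which $J=I$, so that $y=s$. Let $b_i$ be the eigenvalues of $B$, and let $g^{(i)}$ be the components of $g$ in an orthonormal eigenbasis. Let $\E$ denote the average over the $b_i$ with the probability weights $(g^{(i)})^2/(ab_i)$. For $z\in\mathbb{C}\setminus(-\infty,0]$, set
\[
V(z)=\det(B+zI),\qquad Q(z)=g^\top(B+zI)^{-1}g,\qquad p(z)=\E\frac1{b+z}.
\]
Define $V_+,Q_+$ from $B_+,g_+$ in the same coordinates. Let $g_\perp$ be the projection of $g$ onto $s^\perp$, and set
\[
n(z)=g^\top(B^\circ+zI)^{-1}g,\qquad Q_\perp(z)=g_\perp^\top(B_++zI)^{-1}g_\perp .
\]
Thus $q=Q(1)$, $n=n(1)$ and $q^+=Q_+(1)$.

\begin{lemma}\label{lem:identity}
For any step size, $\lambda_{\max}(B_+)\le\max\{1,\lambda_{\max}(B)\}$, and
\begin{gather}
V_+(z)=(1+z)p(z)V(z),\qquad Q(z)=a(1-zp(z))=zp(z)\,n(z),\label{eq:id1}\\
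z\,n(z)=a\Big(\frac1{p(z)}-z\Big)=\pi+zQ_\perp(z),\qquad Q_+(z)=Q_\perp(z)+\frac{r^2\pi}{1+z}.\label{eq:id2}
\end{gather}
\end{lemma}

\begin{proof}
By definition, $Q(z)=a\,\E[b/(b+z)]=a(1-zp(z))$. The rank-one update formulas give
\[
\det(B^\circ+zI)=V(z)\Big(1-\frac{Q(z)}a\Big)=zp(z)V(z),\qquad n(z)=\frac{Q(z)}{1-Q(z)/a}=\frac{Q(z)}{zp(z)} .
\]
By \eqref{eq:split}, $B^\circ$ and $B_+$ agree on the invariant subspace $s^\perp$, and have eigenvalues $0$ and $1$ on $s$. This gives the bound on $\lambda_{\max}(B_+)$ and the formula for $V_+$. The component of $g$ along $s$ has squared norm $\pi$, so $n(z)=\pi/z+Q_\perp(z)$. Passing from $g$ to $g_+=g+s$ multiplies that component by $r$ and leaves $g_\perp$ unchanged.
\end{proof}

In the same coordinates, let $m_t\in(0,2)$ and $v_t$ be the mean and the variance of $2/(1+b)$ under $\E$. Put
\[
\delta_t=\Phi(B_t;J_t)-\Phi(B_{t+1};J_t),\qquad
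S_T=\Phi_0+\sum_{t\le T}\hat\ell_t,\qquad
\hat\ell_t=\begin{cases}\chi\ell_t,&\ell_t\le1,\\ d\,\ell_t,&\ell_t>1.\end{cases}
\]

\begin{lemma}\label{lem:budget}
We have $\delta_t=v_t/m_t+(m_t-1-\log m_t)\ge0$. Under Assumption~\ref{ass},
\[
\Phi(B_T;J_T)+\sum_{t\le T}(\delta_t+\ell_t)+\big|\log\det(\nabla^2f(x_0)^{-1}J_T)\big|\lesssim S_T .
\]
\end{lemma}

\begin{proof}
Up to an additive constant, $\Phi(B;I)=\log V(1)+2(\log V)'(1)$. By \eqref{eq:id1},
\[
\delta=-\log(2p(1))-1-2p'(1)/p(1).
\]
Substituting $p(1)=m/2$ and $p'(1)=-(v+m^2)/4$ gives the formula for $\delta$.

Next let $H$ be the Hessian at either end of step $t$. We claim that $|\Phi(B;H)-\Phi(B;J_t)|\lesssim\hat\ell_t$ for every $B\succ0$. Since $|b\varphi'(b)|=b|b-1|/(1+b)^2\le1$, the difference is at most $d\,\ell_t$. Suppose $\ell_t\le1$. At $P=I$, the derivative of $\Phi(B;P)$ in a direction $\dot P$ is $-\Tr(B\varphi'(B)\dot P)$. At a general $P$ it is therefore bounded in absolute value by $\|P^{-1/2}\dot PP^{-1/2}\|_1$. Move $P$ linearly from $H$ to $J_t$. Every such $P$ is within a factor $e$ of all Hessians on the step, so integrating \eqref{eq:chi} gives $\|P^{-1/2}(J_t-H)P^{-1/2}\|_1\le e\chi\ell_t$. This proves the claim. The same argument applies to $\log\det P$.

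Telescoping gives $\Phi(B_T;J_T)+\sum_{t<T}\delta_t\lesssim S_T$, and the bound on the determinant. Finally, $\delta_T\le\Phi(B_T;J_T)$ and $\ell_t\le\hat\ell_t$.
\end{proof}

\begin{lemma}\label{lem:contract}
Suppose Assumption~\ref{ass} holds and Wolfe steps are used. Let $E_t=\delta_t+\delta_{t+1}+\ell_t+\ell_{t+1}$. There are $E_*>0$ and $\theta\in(0,1)$, depending only on $\alpha,\beta$, such that:
\begin{enumerate}[(a)]
\item $q_{t+1}\le Ce^{CE_t}q_t$ always.
\item If $E_t\le E_*$, then $q_{t+1}\le\theta q_t$.
\item If $E_t\le E_*$ and the unit step is tried first, then $\eta_t=1$ and $q_{t+1}\le CE_tq_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $E=E_t$, and note that $|\log(q_{t+1}/q^+)|\le E$. By Taylor's formula and Lemma~\ref{lem:length}(a), $(1-\alpha)\gamma\ge\gamma-(F_t-F_{t+1})\ge e^{-\ell}\sigma/2$. Therefore
\begin{equation}\label{eq:r}
1-2(1-\alpha)e^{\ell}\le r\le\beta .
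\end{equation}
At $z=1$, Lemma~\ref{lem:identity} reads
\begin{equation}\label{eq:at1}
q=a\Big(1-\frac m2\Big),\qquad \pi+Q_\perp(1)=n=\frac{2q}m,\qquad q^+=Q_\perp(1)+\frac{r^2\pi}2 .
\end{equation}

(a) By \eqref{eq:at1}, $q^+\le2\max\{1,r^2\}\,q/m$. Now use $|r|\le2e^\ell$ and $1/m\le e^{1+\delta}$.

(b) Differentiating $a(1/p(z)-z)=\pi+zQ_\perp(z)$ at $z=1$ gives
\[
g_\perp^\top B_+(B_++I)^{-2}g_\perp=\frac{av}{m^2}.
\]
With $g_+$ in place of $g_\perp$, the left side increases by $r^2\pi/4$. The Cauchy--Schwarz inequality and $g_\perp^\top B_+^{-1}g_\perp\le a_+$ then give
\begin{equation}\label{eq:cs}
(q^+)^2\le a_+\Big(\frac{av}{m^2}+\frac{r^2\pi}4\Big),\qquad Q_\perp(1)^2\le a_+\frac{av}{m^2}.
\end{equation}
For small $E$, Lemma~\ref{lem:budget} shows that $v\le2E$ and that both $m_t$ and $m_{t+1}$ equal $1+\mathcal{O}(\sqrt E)$. Applying \eqref{eq:at1} at steps $t$ and $t+1$, we find that $a/(2q)$, $n/(2q)$ and $a_+/(2q^+)$ all equal $1+\mathcal{O}(\sqrt E)$. Since $\pi\le n$, the first inequality in \eqref{eq:cs} yields
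\begin{equation}\label{eq:ratio}
q_{t+1}/q_t\le\big(1+\mathcal{O}(\sqrt E)\big)r^2+\mathcal{O}(E).
\end{equation}
By \eqref{eq:r}, $|r|\le\max\{\beta,1-2\alpha\}+\mathcal{O}(E)$. This proves (b) for small $E_*$.

(c) By (b), $a_+\lesssim a$. So \eqref{eq:cs} gives $Q_\perp(1)\lesssim a\sqrt E$, and hence $\pi=a(1+\mathcal{O}(\sqrt E))$. It follows that
\[
d_t^\top J_td_t=a^2/\pi=a\big(1+\mathcal{O}(\sqrt E)\big),\qquad \eta_t=(1-r)\pi/a\ge(1-\beta)/2 .
\]
Thus $M\|d_t\|_{x_t}\le e^{\ell/2}\ell/\eta_t\lesssim E$. By (S1), the segment $[x_t,x_t+d_t]$ lies in $\dom f$, and every Hessian on it is $\approx_{\mathcal{O}(E)}J_t$. Therefore
\[
f(x_t+d_t)-f(x_t)=-\tfrac a2\big(1+\mathcal{O}(\sqrt E)\big),\qquad |\nabla f(x_t+d_t)^\top d_t|\lesssim a\sqrt E .
\]
For small $E_*$ the unit step is a Wolfe step, so $\eta_t=1$. Then $r=1-a/\pi=\mathcal{O}(\sqrt E)$, and \eqref{eq:ratio} gives the claim.
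\end{proof}

\section{Proofs of the Theorems}

\subsection{Proof of Theorem~\ref{thm:precond}}

Choose coordinates with $P=I$, and put $h_t=F_t/K$. Condition \eqref{eq:K} gives
\[
\|y\|^2\le\sigma,\qquad \|s\|^2\le K\sigma,\qquad \sigma\le\|s\|^2\le2K\gamma,\qquad h_t\le\|g_t\|^2\le2K^2h_t .
\]
Let $T\ge\Tr B_0$. Taking traces in \eqref{eq:split},
\begin{equation}\label{eq:trace}
\Tr B_T+\sum_{t<T}\frac{\|g_t\|^2}{a_t}\le2T .
\end{equation}
Let $\nu=1/320$ and $z=\nu/K^2$. In this proof only, put $V_t=\det(B_t+zI)$ and $Q_t=g_t^\top(B_t+zI)^{-1}g_t$. We claim that
\begin{equation}\label{eq:two}
\frac{V_+}V\ge\frac{1-Q/a}{\nu}\qquad\text{and}\qquad\frac{V_+}V\ge\frac{Q}{C_1\gamma+16\nu Q_+},\qquad C_1:=\frac2{1-\beta}+1 .
\end{equation}
Let $A=B^\circ+zI$ and $Y=\|y\|_{A^{-1}}$. The rank-one update formulas give
\[
\frac{V_+}V=\Big(1-\frac Qa\Big)\Big(1+\frac{Y^2}\sigma\Big),\qquad 1-\frac Qa=\frac{Q}{\|g\|_{A^{-1}}^2}.
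\]
We have $\|s\|_A^2=z\|s\|^2\le zK\sigma$ and $\sigma\le Y\|s\|_A$. Hence $Y^2/\sigma\ge1/\nu$, which proves the first bound.

For the second, let $w=(B_++zI)^{-1}g$ and $R=(g^\top w)^{1/2}$. Then $g=Aw+ky$ for a scalar $k$, and $\|w\|_A\le R$. Taking the inner product with $s$ gives $|k|\sigma\le\gamma+\|s\|_AR$. Thus
\[
\|g\|_{A^{-1}}\le R+|k|Y\le\frac Y\sigma\big(\gamma+2\|s\|_AR\big),\qquad\text{so}\qquad
\frac{V_+}V\ge\frac{Q\sigma}{(\gamma+2\|s\|_AR)^2}.
\]
Since $g=g_+-y$ and $y^\top B_+^{-1}y=\sigma$, we have $R^2\le2Q_++2\sigma$. Therefore
\[
\frac{(\gamma+2\|s\|_AR)^2}{\sigma}\le\frac{2\gamma^2}\sigma+16zK(Q_++\sigma)\le C_1\gamma+16\nu Q_+,
\]
which proves \eqref{eq:two}.

Now set $u_t=\max\{1,Q_t/h_t\}$ and $\theta_t=C_1\gamma_t/h_t+16\nu$. We show that
\begin{equation}\label{eq:tele}
\frac{V_{t+1}u_{t+1}}{V_tu_t}\ge\frac1{\theta_t\,(1+2\|g_t\|^2/a_t)} .
\end{equation}
Since $Q_{t+1}\le u_{t+1}h_t$, the second bound in \eqref{eq:two} shows that the left side is at least $\min\{1,Q_t/h_t\}/\theta_t$. This suffices if $Q_t\ge h_t$ or $Q_t\ge a_t/2$. In the remaining case $u_t=1$, and the first bound shows that the left side is at least $1/(2\nu)\ge1/\theta_t$.

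By \eqref{eq:trace}, $V_T/V_0\le(1+2T/(dz))^d$. Also $u_T\le2K^2/z$. Hence $V_Tu_T/(V_0u_0)\le2^T$ once $T\ge Cd\log(2K)$. By \eqref{eq:trace} and the AM--GM inequality, $\prod_{t<T}(1+2\|g_t\|^2/a_t)\le5^T$. Multiplying \eqref{eq:tele} over $t<T$ now gives $\prod_{t<T}\theta_t\ge10^{-T}$. Since $16\nu=1/20$, AM--GM gives $\sum_{t<T}C_1\gamma_t/h_t\ge T/20$. The theorem follows from $F_{t+1}/F_t\le\exp(-\alpha\gamma_t/(Kh_t))$. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}

Let $b_{\max}$ be the largest eigenvalue of $B_T$ relative to $J_T$. Then
\[
\lambda_T^2\le e^{\ell_T}(1+b_{\max})q_T,\qquad 1+b_{\max}\le2e^{1+\Phi(B_T;J_T)},\qquad q_0\le e^{\ell_0}\lambda_0^2 .
\]
Together with \eqref{eq:decrement} and Lemma~\ref{lem:budget}, this gives
\begin{equation}\label{eq:convert}
\log\frac{F_T}{F_0}\le\log\frac{q_T}{q_0}+C(N+S_T).
\end{equation}
By Lemma~\ref{lem:budget}, $\sum_{t<T}E_t\lesssim S_T$. So at most $\mathcal{O}(S_T)$ indices $t<T$ have $E_t>E_*$. Apply Lemma~\ref{lem:contract}(a) to these indices and Lemma~\ref{lem:contract}(b) to the others. This gives $\log(q_T/q_0)\le T\log\theta+CS_T$. By Lemma~\ref{lem:length}(b),
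\[
S_T\lesssim\Phi_0+d\Delta+\chi\sqrt{(T+1)\Delta}\lesssim N+\sqrt{NT}.
\]
Hence $\log(F_T/F_0)\le T\log\theta+C(N+\sqrt{NT})$. This is at most $\frac T2\log\theta$ once $T/N$ exceeds a constant. \qed

\subsection{Proof of Theorem~\ref{thm:super} and Corollary~\ref{cor:super}}

By Theorem~\ref{thm:linear} and Lemma~\ref{lem:length}(b), the steps with $t\ge CN$ and $\ell_t\le1$ have total length $\mathcal{O}(\sqrt\Delta)$. The steps with $\ell_t>1$ have total length $\mathcal{O}(\Delta)$. Hence
\begin{equation}\label{eq:ST}
S_T\lesssim\Phi_0+d\Delta+\chi\sqrt{N\Delta}\lesssim N\qquad\text{for all }T.
\end{equation}
Parts (a) and (c) of Lemma~\ref{lem:contract} together give $q_{t+1}/q_t\le CE_te^{CE_t}$ for every $t$. By AM--GM and \eqref{eq:convert}, $F_T/F_0\le(CN/T)^Te^{CN}$. For $T\ge N$, the last factor is absorbed by enlarging $C$. For $T<N$, the claim follows from $F_T\le F_0$. This proves the theorem.

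For the corollary, note that $B_0\preceq P$ and $K\log d\le d+K\log K$. By Theorem~\ref{thm:precond}, some $t_1$ with $N'\le t_1\lesssim N'$ satisfies $M^2F_{t_1}\le d^{-2}$. By \eqref{eq:trace}, the eigenvalues of $B_{t_1}$ relative to $\nabla^2f(x_{t_1})$ sum to at most $2Kt_1$. Since $\varphi(b)\le1+\log(1+b)$,
\[
\Phi(B_{t_1};\nabla^2f(x_{t_1}))\le d+d\log(1+2Kt_1/d)\lesssim t_1 .
\]
Apply Theorem~\ref{thm:super} to the run starting from $(x_{t_1},B_{t_1})$. For $t\ge2t_1$ it gives $F_t/F_0\le(Ct_1/t)^{t-t_1}\le(eCt_1/t)^t$. Smaller $t$ are covered by $F_t\le F_0$.

Applying Lemma~\ref{lem:length}(a) to segments starting at $x_*$ shows that \eqref{eq:K} always holds with $K=e^{\mathcal{O}(1+\Delta)}$. This settles the case $\Delta=\mathcal{O}(1)$. In the strongly self-concordant case, $D_0\ge0$ is defined by $D_0/2-\log(1+D_0/2)=\Delta/4$, so $\Delta\le2D_0$. The proof of \cite[Lemma~B.5(a)]{JM} shows that $\nabla^2f(x)\approx_{\log(1+D_0)}\nabla^2f(x_*)$ whenever $f(x)\le f(x_0)$. So we may take $K=(1+D_0)^2$. \qed

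\subsection{Proof of Theorem~\ref{thm:exact}}

Increase $M$ if necessary so that $\Delta\ge1$, and then multiply $f$ and $B_0$ by $M^2$. We may thus assume $M=1$ and $F_0=\Delta\ge1$. Suppose $F_T>\epsilon F_0$, and let $\mathcal{L}=\sum_{t<T}\ell_t$. Our task is to bound $T$.

Since $r_t=0$, Lemma~\ref{lem:identity} gives $Q_+=Q_\perp$, and
\begin{equation}\label{eq:exact}
n=\pi+q^+,\qquad q=p(1)\,n=\frac{an}{a+n},\qquad zp(z)=\frac a{a+n(z)} .
\end{equation}
Also $\ell_t^2\le\sigma_t=\pi_t\le n_t$. Consider the sequence
\[
\zeta=\big(-\log q_0,\ -\log n_0,\ -\log q_0^+,\ \dots,\ -\log q_{T-1},\ -\log n_{T-1},\ -\log q_{T-1}^+\big),
\]
which has three entries for each step. The \emph{variation} of a sequence is the sum of the absolute differences of consecutive entries. We bound the variation of $\zeta$ from below and from above.

\medskip\noindent\emph{Step 1: The range of $\zeta$.}
By \eqref{eq:decrement} and $\ell_t\lesssim\Delta$, there is $\zeta_0$ with $0\le\zeta_0\lesssim\Delta$ such that $g_t^\top J_t^{-1}g_t\le e^{\zeta_0}$ for all $t$. Since $q_t,q_t^+\le n_t\le g_t^\top J_t^{-1}g_t$, all entries of $\zeta$ are at least $-\zeta_0$. By Lemma~\ref{lem:identity}, $B_t\preceq\kappa_0e^{2\mathcal{L}}J_t$ for $t<T$. By \eqref{eq:decrement}, $\lambda_t^2\ge\epsilon/2$. Hence
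\begin{equation}\label{eq:depth}
-\log q_t\le\zeta_1:=\log(4\kappa_0/\epsilon)+3\mathcal{L}\qquad(t<T).
\end{equation}

\medskip\noindent\emph{Step 2: A quantitative form of quadratic termination.}
Let $0<\vartheta\le1$ and $z=-1+\mathrm{i}\vartheta$. For every $b\ge0$,
\begin{equation}\label{eq:bz}
\frac\vartheta3\le\frac{|b+z|}{1+b}\le2 .
\end{equation}
Put $\Pi=V^2Q$ and $\Pi_+=V_+^2Q_+$. We claim that every step satisfies
\begin{equation}\label{eq:Pi}
|\Pi_+(z)|\le12\vartheta\,|\Pi(z)|,\qquad \Pi_+(1)=\frac{4qq^+}{n^2}\,\Pi(1).
\end{equation}
The identity follows from \eqref{eq:id1} and $p(1)=q/n$. For the inequality, let $X=1/p(z)$ and $Y=z+\pi/Q_+(z)$. Lemma~\ref{lem:identity} gives
\[
XQ(z)=a(X-z)=\pi+zQ_+(z)=YQ_+(z),
\]
and therefore
\[
\frac{\Pi_+(z)}{\Pi(z)}=\frac{(1+z)^2}{XY},\qquad (X-z)(Y-z)=\frac\pi a\,Y .
\]
We have $|X|\ge\vartheta$, because $|b+z|\ge\vartheta$. We have $|Y|\ge\operatorname{Im}Y\ge\vartheta$, because $\operatorname{Im}Q_+(z)<0$. If $|X|\ge\frac12$ or $|Y|\ge\frac12$, then $|XY|\ge\vartheta/2$. Otherwise $|X-z|,|Y-z|\ge\frac12$, so
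\[
|Y|\ge\frac a{4\pi}\ge\frac{a}{4(a+n)}=\frac{p(1)}4 .
\]
By \eqref{eq:bz}, $|X|\ge\vartheta/(3p(1))$. So $|XY|\ge\vartheta/12$ in all cases. Since $|1+z|=\vartheta$, this proves \eqref{eq:Pi}.

\medskip\noindent\emph{Step 3: Short steps force a large variation.}
Let $W\subset\{0,\dots,T-1\}$ be a window of $4d$ consecutive steps with $\vartheta:=\sum_{t\in W}\ell_t\le e^{-24}$. We claim that
\begin{equation}\label{eq:lowvar}
\text{the variation of $\zeta$ within $W$ is at least }d\log(1/\vartheta).
\end{equation}
By Cramer's rule, $Q(z)V(z)$ is $\|g\|^2$ times the determinant of $B+zI$ compressed to $g^\perp$. Hence, for $z=-1+\mathrm{i}\vartheta$,
\[
\Gamma:=\log\frac{|\Pi(z)|}{\Pi(1)}=\sum_b\log\frac{|b+z|}{1+b}.
\]
Here $b$ runs over the $d$ eigenvalues of $B$ relative to $J$ on $\R^d$ and the $d-1$ such eigenvalues on $\{u:g^\top u=0\}$. By \eqref{eq:bz}, $\Gamma$ stays in an interval of length at most $2d\log(6/\vartheta)$.

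Each summand is $(4/\vartheta)$-Lipschitz in $\log b$. So replacing $J_t$ by $J_{t+1}$ changes $\Gamma$ by at most $8d(\ell_t+\ell_{t+1})/\vartheta$. Within $W$, these changes add up to at most $16d$. By \eqref{eq:Pi}, step $t$ itself increases $\Gamma$ by at most $\log(3\vartheta)+\log(n_t/q_t)+\log(n_t/q_t^+)$. Summing over $W$,
\[
\sum_{t\in W}\Big(\log\frac{n_t}{q_t}+\log\frac{n_t}{q_t^+}\Big)\ge4d\log\frac1{3\vartheta}-2d\log\frac6\vartheta-16d\ge2d\log\frac1\vartheta-24d .
\]
This proves \eqref{eq:lowvar}.

\medskip\noindent\emph{Step 4: The truncated variation is bounded independently of $B_0$.}
Let $R=T+d\mathcal{L}+d\Delta$. We claim that for every $u\ge0$,
\begin{equation}\label{eq:upvar}
\text{the variation of $\min\{\zeta,u\}$ is at most }C(du+R).
\end{equation}
Put $\xi=e^{-u}$, $z=e^{u+\zeta_0}$ and $\Theta=\log(V(z)/V(1))$. Then $0\le\Theta\le d(u+\zeta_0)$, whatever $B$ is. Replacing $J_t$ by $J_{t+1}$ changes $\Theta$ by at most $d(\ell_t+\ell_{t+1})$. By \eqref{eq:id1} and \eqref{eq:exact}, a step changes $\Theta$ by
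\[
\log\frac{(1+z)p(z)}{2p(1)}\ge\log\frac{a+n}{2(a+n(z))}\ge\log\frac{\max\{n,\xi\}}{4\max\{q,\xi\}} .
\]
To check the last inequality, note that $n(z)\le\min\{n,\xi\}$ by Step~1. The case $n\le\xi$ is then immediate. If $n>\xi$, use $n(a+n(z))\le an+\xi n\le(q+\xi)(a+n)$.

Summing over $t<T$, the moves from $q_t$ to $n_t$ decrease $\min\{\zeta,u\}$ by at most $d(u+\zeta_0)+2d\mathcal{L}+T\log4$ in total. The moves from $n_t$ to $q_t^+$ do not decrease it. The moves from $q_t^+$ to $q_{t+1}$ change it by at most $2\mathcal{L}$ in total. The variation is at most twice the total decrease plus the range $u+\zeta_0$. This proves \eqref{eq:upvar}.

\medskip\noindent\emph{Step 5: Counting windows.}
Let $A\ge24$ be a constant to be chosen, and let $u_k=2^kAd$ for $k\ge0$. Take $\lfloor T/(4d)\rfloor$ disjoint windows of $4d$ consecutive steps. At most $e^A\mathcal{L}$ of them have total length $\vartheta>e^{-A}$.

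Consider any other window. Let $w$ be the smallest entry of $\zeta$ in it, and assign to it the smallest $k\ge0$ with $u_k\ge2w$. We check that the variation of $\zeta$ in this window is at least $u_k/16$. If $k=0$, this follows from \eqref{eq:lowvar}. If $k\ge1$, then $w>u_k/4\ge12d$. Since $\ell_t\le\sqrt{n_t}\le e^{-w/2}$, we get $\log(1/\vartheta)\ge w/2-\log(4d)\ge w/4$, and \eqref{eq:lowvar} again suffices.

The variation of $\min\{\zeta,u_k\}$ in this window is also at least $u_k/16$. Indeed, either the truncation has no effect there, or the truncated sequence takes both the value $u_k$ and the value $w\le u_k/2$. By \eqref{eq:upvar}, at most $C(d+R/u_k)$ windows are assigned to each $k$. By \eqref{eq:depth}, only $\mathcal{O}(1+\log(1+\zeta_1/d))$ values of $k$ occur. Therefore, with $C$ independent of $A$,
\[
\frac T{4d}-1\le e^A\mathcal{L}+Cd\Big(1+\log\Big(1+\frac{\zeta_1}d\Big)\Big)+\frac{C\,(T+d\mathcal{L}+d\Delta)}{Ad}.
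\]
Fix $A\ge8C$, and use $\log(1+\zeta_1/d)\le\log(1+d^{-1}\log(\kappa_0/\epsilon))+(2+3\mathcal{L})/d$. We obtain
\[
T\lesssim d\mathcal{L}+d\Delta+d^2+d^2\log\Big(1+\frac1d\log\frac{\kappa_0}\epsilon\Big).
\]
By Lemma~\ref{lem:length}(b), $d\mathcal{L}\lesssim d\Delta+\sqrt{T\,d^2\Delta}$. Solving for $T$ proves the theorem. \qed

\section{Proof of Line Search Complexity}

By strict convexity, the Wolfe steps at iteration $t$ form an interval $[\eta',\eta'']$, and the slope at $\eta'$ is $-\beta a_t$. We first bound its width. Let $x'=x_t+\eta'd_t$, $\gamma'=\eta'a_t\le\gamma_t$ and $\varrho=\|\eta'd_t\|_{x'}$. Convexity gives $f(x')\le f(x_t)-\beta\gamma'$. By (S2), $\varrho^2\le\gamma'(1+M\varrho/2)$, so $\varrho^2\lesssim\gamma'(1+M^2\gamma')$. Take $w=c/(1+M^2\gamma_t)$ with $c$ small. Then $Mw\varrho\le1$, and (S1) gives
\[
f(x'+w\eta'd_t)\le f(x_t)-\beta\gamma'+w^2\varrho^2\le f(x_t)-\alpha(1+w)\gamma' .
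\]
Hence $\eta''/\eta'\ge1+w$.

The search finds a Wolfe step or a bracket within $\mathcal{O}(\log(2+|\log\eta_t|))$ trials. The first bracket has logarithmic width $\mathcal{O}(1+|\log\eta_t|)$, and every bracket contains $[\eta',\eta'']$. So iteration $t$ uses
\[
\mathcal{O}\big(\log(2+|\log\eta_t|)+\log(1+M^2\gamma_t)\big)
\]
trials. Over $T\ge N+d$ iterations, the second terms sum to $\mathcal{O}(\Delta)=\mathcal{O}(T)$. By Jensen's inequality, it remains to show that $\sum_{t<T}|\log\eta_t|\lesssim T+\Lambda$.

By \eqref{eq:r} and \eqref{eq:at1}, $\eta_t=(1-r_t)\pi_t/a_t\le4e^{\ell_t}/m_t\le4e^{1+\ell_t+\delta_t}$. So Lemma~\ref{lem:budget} and \eqref{eq:ST} give $\sum_{t<T}\max\{0,\log\eta_t\}\lesssim T$. Next, the classical determinant identity reads $\det B_{t+1}/\det B_t=(1-r_t)/\eta_t\ge(1-\beta)/\eta_t$. Hence
\[
\sum_{t<T}\log\frac1{\eta_t}\le CT+\log\det(J_{T-1}^{-1}B_T)+\log\det(\nabla^2f(x_0)^{-1}J_{T-1})+\Lambda .
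\]
Since $\log b\le\varphi(b)+2$, both determinant terms are at most $C(N+d)$, again by Lemma~\ref{lem:budget} and \eqref{eq:ST}. The two estimates together prove Proposition~\ref{prop:ls}. \qed

\section{Proof of the Lower Bounds}

By \eqref{eq:split}, $B_t^\circ\succeq B_0-\sum_{i\le t}g_ig_i^\top/a_i$ and $B_t^\circ s_t=0$. In both constructions, the iterates and gradients are bounded by an absolute constant. Therefore
\begin{equation}\label{eq:frozen}
\kappa_0(e_d^\top s_t)^2\le s_t^\top B_0s_t\le\sum_{i\le t}\frac{(g_i^\top s_t)^2}{a_i}\lesssim\sum_{i\le t}\frac1{a_i}.
\end{equation}
So the last coordinate barely moves until some $a_i$ is very small.

\emph{(a)} Choose each step so that $r_t=\beta$. This is a Wolfe step, because $F_t-F_{t+1}=\frac{1+\beta}2\gamma_t$. The inverse update
\begin{equation}\label{eq:inverse}
B_+^{-1}=\Big(I-\frac{sy^\top}\sigma\Big)B^{-1}\Big(I-\frac{ys^\top}\sigma\Big)+\frac{ss^\top}\sigma
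\end{equation}
with $y=s$ preserves $B_t^{-1}\preceq I$. Hence $\pi_t=a_t^2/\|d_t\|^2\ge a_t$. By Cauchy--Schwarz,
\[
a_{t+1}\ge\frac{(g_{t+1}^\top s_t)^2}{s_t^\top B_{t+1}s_t}=\beta^2\pi_t .
\]
Since $a_0\ge1$, we get $a_t\ge\beta^{2t}$. By \eqref{eq:frozen}, $e_d^\top x_t\ge1.9$ for $t\le c\log\kappa_0$. Then $F_t\ge1.8$, whereas $F_0=2.5$.

\emph{(b)} We perturb a quadratic along the run; see \cite{LLW} for a related construction with a different purpose. Fix a smooth radial function $\psi$ that equals $1$ near $0$ and is supported in the open unit ball. Let $\rho>0$ be a small absolute constant, $\rho_t=\rho^{7^t}$, and $f_0(x)=\frac12\|x\|^2$.

Suppose that $x_0,\dots,x_t$, with $t\ge1$, are the BFGS iterates with exact line search for $f_{t-1}$, and that $\|x_t-x_i\|\ge\rho_t$ for all $i<t$. Since $d\ge3$, there is a unit vector $w_t$ orthogonal to $e_d$ and $s_{t-1}$. Set
\[
f_t(x)=f_{t-1}(x)\pm\rho_t^3\,w_t^\top(x-x_t)\,\psi\big((x-x_t)/\rho_t\big),
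\]
with the sign chosen so that $|w_t^\top\nabla f_t(x_t)|\ge\rho_t^3$. The function $f_t-f_0$ and its derivatives up to order three are $\mathcal{O}(\rho)$. So $\frac12I\preceq\nabla^2f_t\preceq2I$, and Assumption~\ref{ass} holds with $M=\mathcal{O}(\rho)$ and $\Delta\le1$. The new term vanishes near $x_0,\dots,x_{t-1}$, and its gradient at $x_t$ is orthogonal to $s_{t-1}$. Hence $x_0,\dots,x_t$ are also the iterates for $f_t$, and $\nabla^2f_t(x_0)=I$.

For the run on $f_t$, we have $B_t\preceq B_0+2tI$ by \eqref{eq:split}, and $B_t^{-1}\preceq27^tI$ by \eqref{eq:inverse}. Therefore
\[
a_t\ge\frac{(w_t^\top g_t)^2}{w_t^\top B_tw_t}\ge\frac{\rho_t^6}{1+2t},\qquad
f_t(x_t)-f_t(x_{t+1})\ge\frac{a_t^2}{4\|d_t\|^2}\ge\frac{a_t}{4\cdot27^t}.
\]
The resulting bounds also hold for $t=0$, because $a_0\ge1$. The values $f_t(x_i)$ decrease with $i$, and the gradient is bounded on the initial sublevel set. So for all $i\le t$,
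\[
\|x_{t+1}-x_i\|\ge c\,81^{-t}\rho_t^6\ge\rho_{t+1},
\]
provided $\rho$ is small. This starts and continues the induction.

Stop at $T=\lfloor c\log\log\kappa_0\rfloor$ and take $f=f_T$. Then $\sum_{i\le T}1/a_i\le(T+1)^2\rho_T^{-6}\le\sqrt{\kappa_0}$ for small $c$ and large $\kappa_0$. By \eqref{eq:frozen}, $e_d^\top x_t\ge1.9$ for all $t\le T$. Hence $F_t\ge1.8-\mathcal{O}(\rho)>F_0/2$. This proves Theorem~\ref{thm:lower}. \qed

\end{document}
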